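\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\journal{}

\newtheorem{algorithm}{Algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the error bound for post-stratified estimation of nested expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A nested expectation can be estimated from joint samples alone by sorting them into strata of equal size. Hironaka and Goda bounded the mean squared error of this estimator through moment calculations for order statistics, assuming that the outer variables are independent and continuously distributed. In this paper we replace those calculations by a counting argument that is valid for every realization of the sample. The resulting proof is short and elementary. It gives a slightly smaller bound, and it needs neither independence nor continuity.
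\end{abstract}

\begin{highlights}
\item The error bound of Hironaka and Goda is proven without order statistics.
\item The error caused by stratification is bounded deterministically.
\item The outer variables may be dependent and may have atoms.
\end{highlights}

\begin{keyword}
nested expectation\sep Monte Carlo method\sep post-stratification
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

We consider a pair of random vectors $X\in\RR^J$ and $Y=(Y_1,\ldots,Y_K)\in\RR^K$ and a function $f:\RR^J\to\RR$. The quantity to be estimated is the nested expectation
\[
    I=\EE f(g(Y)),\qquad\text{where}\quad g(y)=\EE[X\mid Y=y].
\]

\begin{example}[value of information]
Let $X_j$ be the uncertain benefit of the $j$-th of $J$ treatments, let $Y$ be the result of a planned trial, and take $f(x)=\max_j x_j$. Then $I-f(\EE X)$ is the expected gain from postponing the choice of treatment until the result is known.
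\end{example}

The nested Monte Carlo method \cite{rainforth} approximates $g(y)$ by drawing $X$ conditionally on $Y=y$, which is not always feasible. An alternative is to sort joint samples of $(X,Y)$ into strata according to $Y$, and to average $X$ over each stratum. Strong and Oakley \cite{strong} did this for value-of-information problems with $K=1$. Hironaka and Goda \cite{hg} introduced such an estimator for every $K$ and bounded its mean squared error (MSE) by an explicit quantity of order $N^{-1/K}+N^{-1/2}$, where $N$ is the sample size. Their proof identifies the sorted coordinates with uniform order statistics, sums moments of beta distributions, and combines the coordinates by an inequality for products. For this reason they assume that $Y_1,\ldots,Y_K$ are independent with continuous distribution functions, and they ask whether their conditions can be relaxed.

Partitions of this kind have a long history. The strata are the statistically equivalent blocks of Gessaman \cite{gessaman}; see also \cite{lugosi}. Skriganov \cite[Section~5]{skriganov} bounds the average diameter of a similar equal-measure partition of the cube, using the fact that the side lengths created by one subdivision add up to one. The same additivity is used for $k$-d trees in \cite[Theorem~8]{bazzani}. Our Lemma~\ref{lem:width} adapts this known idea. We also mention, from memory, a sequel \cite{hg2} to \cite{hg} on a different estimator inspired by sparse grids, whose analysis, as we recall it, also works with the widths of the strata.

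In this paper we show that this additivity makes it unnecessary to know anything about the distribution of the sorted sample. The proof in \cite{hg} compares the strata with those of a second, independent sample. We compare the estimator with the plain Monte Carlo average of $f(g(Y))$ over the \emph{same} sample. That average is unaffected by sorting, and the cost of passing from it to the strata has a deterministic bound. Section~\ref{sec:method} recalls the estimator, Section~\ref{sec:theoretical} contains the theorem and its complete proof, and Section~\ref{sec:discussion} compares the result with \cite{hg}.

\section{Method}\label{sec:method}

We describe the estimator of \cite[Algorithm~1]{hg}, labeling the strata by the points of a grid.

\begin{algorithm}[post-stratified estimator]\label{alg:main}
Let $m\in\mathbb{N}$, $n=m^K$ and $N=n^2$, and let $(X^{(i)},Y^{(i)})$, $1\le i\le N$, be independent copies of $(X,Y)$. Start with the single group $\{1,\ldots,N\}$. In round $k=1,\ldots,K$, sort each current group by increasing $Y_k^{(i)}$, breaking ties by the index $i$, and cut it into $m$ consecutive groups of equal size.

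This produces $n$ strata $B_a$ of size $n$. They are labeled by $a\in\{1,\ldots,m\}^K$, where $a_k$ records which of the $m$ groups was entered in round $k$. The estimator is
\[
    \widehat{I}=\frac1n\sum_a f(\bar X_a),\qquad\text{where}\quad \bar X_a=\frac1n\sum_{i\in B_a}X^{(i)}.
\]
\end{algorithm}

\begin{remark}
In the notation of \cite{hg}, we have $B_a=\{t(p,q):1\le q\le n\}$ with $p=1+\sum_k(a_k-1)m^{K-k}$. Under the continuity assumption made there, ties have probability zero, so the rule for breaking them is immaterial.
\end{remark}

\section{Theoretical Analysis}\label{sec:theoretical}

We write $\|\cdot\|$ for the Euclidean norm and $\VV Z=\EE\|Z-\EE Z\|^2$ for the variance of a random vector. The distribution function of $Y$ is $F(y)=\PP(Y\le y)$, where vectors are compared coordinatewise.

\begin{theorem}[MSE bound]\label{thm:main}
Suppose that, for some $\alpha,\beta>0$,
\begin{align}
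    |f(x)-f(x')|&\le\alpha\|x-x'\| &&\text{for all } x,x'\in\RR^J,\label{eq:f}\\
    \|g(y)-g(y')\|&\le\beta|F(y)-F(y')| &&\text{for all } y,y'\in\RR^K,\label{eq:g}
\end{align}
and that the expected conditional variance $\sigma^2=\EE\|X-g(Y)\|^2$ is finite. Then the estimator of Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
    \EE(I-\widehat I)^2\le\frac{2\alpha^2\beta^2K^2}{N^{1/K}}+\frac{2\alpha^2\sigma^2}{N^{1/2}}.
\end{equation}
\end{theorem}

This contains \cite[Theorem~1]{hg}, which further assumes independence and continuity and has the additional term $2\alpha^2\beta^2K/(3N^{1/2})$ on the right. The proof rests on the following deterministic lemma.

\begin{lemma}\label{lem:width}
Fix any values $y^{(1)},\ldots,y^{(N)}$ of the outer samples, and let $w_a=\max_{i,j\in B_a}\bigl(F(y^{(i)})-F(y^{(j)})\bigr)$. Then $\sum_a w_a\le Km^{K-1}$.
\end{lemma}

\begin{proof}
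Let $\Delta_{a,k}$ be the interval $\bigl(\min_{i\in B_a}y_k^{(i)},\,\max_{i\in B_a}y_k^{(i)}\bigr]$, and let $i,j\in B_a$. If $Y\le y^{(i)}$ holds and $Y\le y^{(j)}$ fails, then $y_k^{(j)}<Y_k\le y_k^{(i)}$ for some $k$. Hence
\[
    w_a\le\sum_{k=1}^K\PP(Y_k\in\Delta_{a,k}).
\]
Now fix $k$ and all entries of $a$ except $a_k$. The $m$ corresponding strata lie in the $m$ different pieces of one group that was sorted and cut in round $k$. Their intervals $\Delta_{a,k}$ are therefore disjoint, and the $m$ probabilities add up to at most $1$. Summing over the $Km^{K-1}$ choices of $k$ and the fixed entries proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the following standard variance bound twice. Suppose that $\|h(y)-h(y')\|\le L|F(y)-F(y')|$ for all $y,y'$, and that $Z$ is a random point for which $F(Z)$ lies in an interval of length $w$. With $Z'$ an independent copy of $Z$,
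\begin{equation}\label{eq:var}
    \VV h(Z)=\tfrac12\EE\|h(Z)-h(Z')\|^2\le L^2\,\VV F(Z)\le(Lw/2)^2,
\end{equation}
where the last step holds because $F(Z)$ is within $w/2$ of the midpoint of the interval.

Put $G_i=g(Y^{(i)})$ and $\bar G_a=\frac1n\sum_{i\in B_a}G_i$. We pass from $I$ to $\widehat I$ through
\[
    I_1=\frac1N\sum_{i=1}^Nf(G_i)\qquad\text{and}\qquad I_2=\frac1n\sum_af(\bar G_a).
\]

First, $I_1$ is an average of $N$ i.i.d.\ variables with mean $I$. Thus \eqref{eq:var}, with $h=f\circ g$, $Z=Y$ and $w=1$, gives
\begin{equation}\label{eq:one}
    \EE(I-I_1)^2\le\frac{\alpha^2\beta^2}{4N}\le\left(\frac{\alpha\beta K}{2m}\right)^2.
\end{equation}

Second, fix the sample and apply \eqref{eq:var} with $h=g$ and $Z=Y^{(i)}$, where $i$ is uniform on $B_a$. The root mean square of $\|G_i-\bar G_a\|$ over $B_a$ is then at most $\beta w_a/2$, and hence so is its mean. By \eqref{eq:f} and Lemma~\ref{lem:width},
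\begin{equation}\label{eq:two}
    |I_1-I_2|\le\frac{\alpha}{n}\sum_a\frac1n\sum_{i\in B_a}\|G_i-\bar G_a\|
    \le\frac{\alpha\beta}{2n}\sum_aw_a\le\frac{\alpha\beta K}{2m}.
\end{equation}

The third step is the same as in \cite{hg}. Given all the $Y^{(i)}$, the strata are fixed and the vectors $X^{(i)}-G_i$ are independent with mean zero, so their cross terms vanish in expectation. By Jensen's inequality and \eqref{eq:f},
\begin{equation}\label{eq:three}
    \EE(I_2-\widehat I)^2\le\frac{\alpha^2}{n}\,\EE\sum_a\|\bar X_a-\bar G_a\|^2
    =\frac{\alpha^2}{n^3}\sum_{i=1}^N\EE\|X^{(i)}-G_i\|^2=\frac{\alpha^2\sigma^2}{n}.
\end{equation}

The triangle inequality in $L^2$ combines \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three} into
\[
    \EE(I-\widehat I)^2\le\left(\frac{\alpha\beta K}{m}+\frac{\alpha\sigma}{\sqrt n}\right)^2
    \le\frac{2\alpha^2\beta^2K^2}{m^2}+\frac{2\alpha^2\sigma^2}{n}.
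\]
Since $m^2=N^{1/K}$ and $n=N^{1/2}$, this is \eqref{eq:main}.
\end{proof}

The saving comes from summing over the strata in \eqref{eq:two} before squaring. Squaring first would call for a bound of order $m^{-2}$ on the mean squared width of the strata, and no such bound holds for every sample. A bound of order $m^{-1}$ on their mean width always holds.

\section{Discussion}\label{sec:discussion}

We close with two comparisons with \cite{hg}. Neither is needed for the proof above.

The first concerns the assumptions. Besides removing independence and continuity, the argument allows us to weaken \eqref{eq:g}, which forces $g$ to be constant on the level sets of $F$. Let $F_k$ be the distribution function of $Y_k$. The union bound in Lemma~\ref{lem:width} is the usual proof of the classical inequality $|F(y)-F(y')|\le\sum_k|F_k(y_k)-F_k(y_k')|$; see \cite[Section~2.10]{nelsen} for this inequality. Suppose now only that
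\[
    \|g(y)-g(y')\|\le\beta\sum_{k=1}^K|F_k(y_k)-F_k(y_k')|.
\]
The identity in \eqref{eq:var} and Minkowski's inequality give $\sqrt{\VV g(Z)}\le\beta\sum_k\sqrt{\VV F_k(Z_k)}$, and likewise for $f\circ g$ with $\alpha\beta$ in place of $\beta$. The middle term of \eqref{eq:one} gains a factor $K^2$, which its last term already allows for. In \eqref{eq:two}, $w_a$ is replaced by $\sum_k\PP(Y_k\in\Delta_{a,k})$, which is the quantity summed in the proof of Lemma~\ref{lem:width}. So \eqref{eq:main} holds unchanged.

The second concerns a step of the original proof that our argument avoids. The second inequality of Lemma~1 in the arXiv version of \cite{hg} bounds the average of $\VV F(Y^{(t(p,q))})$ over $p,q$ by $K/(6m^K)$. This fails for $K\ge3$ and large $m$. Indeed, let $Y$ be uniform on $[0,1]^K$, and write $F(Y^{(t(p,q))})=UW$, where $U$ is the first coordinate and $W$ is the product of the others. Rounds $2,\ldots,K$ ignore the first coordinate. By exchangeability, $U$ is therefore independent of $W$, its rank $R$ among all first coordinates is uniform on $N/m$ consecutive integers, and $\EE[U\mid R]=R/(N+1)$. Hence
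\[
    \VV(UW)\ge\EE[W^2]\,\VV U\ge\EE[W^2]\,\frac{(N/m)^2-1}{12(N+1)^2}.
\]
The average of $\EE[W^2]$ over $p,q$ is $3^{1-K}$, so the average variance is at least of order $m^{-2}$. Theorem~\ref{thm:main} shows that the main theorem of \cite{hg} is nevertheless true as stated.

\begin{thebibliography}{9}

\bibitem{rainforth}
T.~Rainforth, R.~Cornish, H.~Yang, A.~Warrington, F.~Wood, On nesting Monte Carlo estimators, in: International Conference on Machine Learning, PMLR, 2018, pp.~4267--4276.

\bibitem{strong}
M.~Strong, J.~E. Oakley, An efficient method for computing single-parameter partial expected value of perfect information, Medical Decision Making 33~(6) (2013) 755--766.

\bibitem{hg}
T.~Hironaka, T.~Goda, An efficient estimation of nested expectations without conditional sampling, arXiv:2111.12278 (2021).

\bibitem{gessaman}
M.~P. Gessaman, A consistent nonparametric multivariate density estimator based on statistically equivalent blocks, The Annals of Mathematical Statistics 41 (1970) 1344--1346.

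\bibitem{lugosi}
G.~Lugosi, A.~Nobel, Consistency of data-driven histogram methods for density estimation and classification, The Annals of Statistics 24~(2) (1996) 687--706.

\bibitem{skriganov}
M.~M. Skriganov, Point distributions in compact metric spaces, II, arXiv:1701.04007 (2017).

\bibitem{bazzani}
M.~Bazzani, S.~Dasgupta, Performance bounds for nearest neighbor search with $k$-d trees, arXiv:2605.11313 (2026).

\bibitem{hg2}
T.~Hironaka, T.~Goda, Estimating nested expectations without inner conditional sampling and application to value of information analysis, preprint (2023).

\bibitem{nelsen}
R.~B. Nelsen, An Introduction to Copulas, 2nd Edition, Springer, 2006.

\end{thebibliography}

\end{document}
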